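# Spatial Scan Tests in Near-Linear Time through Sentinel Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sampling makes spatial scan statistics scalable when a fixed additive error is acceptable. A significance test needs more, since the error must lie below the noise in the counts. At that accuracy the best known algorithms take about $n^{3/2}$ time for disks on $n$ points, and the exponent grows with each parameter of the shape.

We show that the test can be run in almost linear time. For every labeled point set, our algorithm returns a nearly optimal disk, or a set of points far more anomalous than any disk, or a guarantee that all disks have negligible score. The resulting permutation test is exactly valid. With high probability it rejects whenever the exhaustive scan does, unless that scan is within a vanishing margin of its critical value. The same runtime holds for ellipses, triangles, and every other planar semialgebraic family, under a vanishing minimum range size.

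In higher dimensions we find that more data makes detection faster. An anomaly of size $\varepsilon$ in a halfspace of $\mathbb{R}^d$, $d\ge3$, can be detected in time about $\varepsilon^{-(d+1)/2}$, where scanning takes $\varepsilon^{-d}$. This exponent is optimal among Bonferroni-corrected scans whose regions, of any shape, are chosen from the locations.

## 1. INTRODUCTION

The spatial scan statistic [13] is a standard way to decide whether cases of a disease or a crime are clustered within a population. Each range in a family, such as disks or ellipses [14], receives a log-likelihood ratio. The largest score is then compared with the largest scores on randomly relabeled data. The maximization is the expensive step: the exact algorithm for disks takes $O(n^3)$ time [8].

**Scanning a Sample.** Matheny, Singh, Zhang, Wang, and Phillips [17], following Agarwal *et al.* [1], reduced this cost with two random samples. A small net defines the candidate ranges, and a larger sample scores them. If counts may be wrong by $\varepsilon n$, this takes about $\varepsilon^{-4}$ time for disks. Matheny and Phillips later obtained about $\varepsilon^{-\nu-2}$ for families with $\nu$ parameters [15], and $\varepsilon^{-d}$ for halfspaces in $\mathbb{R}^d$, hence $\varepsilon^{-3}$ for disks [16]. Under the affine degeneracy conjecture, the exponent $d$ is optimal for approximately maximizing halfspace discrepancy [21].

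**The Accuracy a Test Needs.** When a constant fraction of the points are cases, counts fluctuate by about $\sqrt n$. To keep the decisions of the exact test, one must therefore take $\varepsilon$ below $n^{-1/2}$. The sample is then the whole data set, and the net defines about $n^{\nu/2}$ ranges.

Fast methods are known in more structured situations. Neill and Moore [22] search rectangles on a grid. Arias-Castro, Donoho, and Huo [3] detect a constant signal on a geometric object in a pixel array. Walther [24] scans axis-parallel rectangles in near-linear time and proves optimal detection of a rectangle with a raised rate. In such planted models, a range that roughly overlaps the true one keeps most of the signal. This fails for general data, where the whole excess can lie in a thin band along the boundary of a range.

### 1.1 Our Approach and Results

We keep the net of [17], but make it very small. We then check whether it was good enough by scoring auxiliary sets of points, called *windows*, which need not be ranges. The windows act as sentinels: an anomaly that the net misses must make many of them significant. A random sample of the windows therefore suffices.

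Let $\lambda$ denote the log-likelihood ratio and $\Phi$ its maximum over the family. Fix any small $\delta>0$.

**The Plane.** In expected time $n^{1+O(\delta)}$ we find a range $\hat A$ and a window $\hat W$ such that, with high probability,

$$\Phi\le\max\left\{(1+n^{-\delta})\,\lambda(\hat A),\ \ n^{-\delta}\,(1+\lambda(\hat W))\right\}.\tag{1}$$

This is Theorem 4.2. It assumes nothing about the locations or the labels. It covers all disks, and all halfspaces in $\mathbb{R}^3$. It covers every other planar semialgebraic family if the ranges and their complements must hold an $n^{-\delta}$ fraction of the points.

Under the null hypothesis no window has a large score. So either $\hat W$ is by itself a reason to reject, or we know $\Phi$ accurately enough to decide. This gives the test (Theorem 4.3).

**Higher Dimensions.** With $n\ge\varepsilon^{-2}\operatorname{polylog}n$ samples, an anomaly of size $\varepsilon$ in a halfspace of $\mathbb{R}^d$ can be detected in time $n^{O(\delta)}(n+\varepsilon^{-(d+1)}/n)$ (Theorem 5.1). For any semialgebraic family in $\mathbb{R}^d$, time $\varepsilon^{-d-O(\delta)}$ suffices, however many parameters it has. For halfspaces we also show that the sample size times the number of regions scanned must be about $\varepsilon^{-(d+1)}$, within the class of tests described in Section 5 (Theorem 5.2).

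These results do not conflict with [21], because we need not find the best range once a window is significant.

**Earlier Ideas.** We use partitions with low crossing number [7, 18, 20] and a form of chaining [9]. Grouping ranges by a random net is the bit-sampling hash of [12]. The new step is Lemma 4.2, which shows that chaining along a partition tree survives when most nodes are never inspected. The lower bound combines ridge functions as in [5], the counting behind statistical query bounds [10], and Maurey's empirical method as used in [23].

## 2. PRELIMINARIES

### 2.1 Scores and Permutation Tests

**Scores.** Let $X\subset\mathbb{R}^d$, $d\ge2$, be a set of $n$ points with labels $m(x)\in\{0,1\}$. The $M\ge1$ points with label 1 are *cases*, and $p=M/n$. For $V\subset X$, let $c(V)$ be its number of cases, and put

$$e(V)=p|V|,\qquad y(V)=c(V)-e(V),\qquad w(V)=c(V)+e(V).$$

Kulldorff's log-likelihood ratio is

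$$\lambda(V)=c\ln\frac ce+(M-c)\ln\frac{M-c}{M-e},$$

with $c=c(V)$ and $e=e(V)$. It equals $M$ times the function $\phi_X$ of [17], and $\lambda(V)=\lambda(X\setminus V)$. We also use the simpler score

$$z(V)=|y(V)|/\sqrt{w(V)},\qquad z(\emptyset)=0.$$

The *trace* of a range $A$ on a set $Y$ is $A\cap Y$. A range is scored by its trace on $X$.

**Ranges.** A *$\nu$-parameter family* $\mathcal A$ consists of sets $\{x:F(a,x)\}$. Here $F$ is a fixed Boolean formula in polynomial inequalities, and $a$ varies in a semialgebraic subset of $\mathbb{R}^\nu$ of constant complexity. We define the scan statistic $\Phi$ in two settings.

- **(H)** $\Phi$ is the maximum of $\lambda$ over all disks in $\mathbb{R}^2$, or over all halfspaces in $\mathbb{R}^3$. The lifting $x\mapsto(x,\|x\|^2)$ reduces the first case to the second, so we take $d=\nu=3$.
- **(G)** $\mathcal A$ is any $\nu$-parameter family in $\mathbb{R}^d$, and $\rho\in[n^{-\delta},1/2]$. Then $\Phi$ is the maximum of $\lambda$ over ranges holding between $\rho n$ and $(1-\rho)n$ points. A size restriction of this kind is also imposed in [17].

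An empty maximum is zero.

**Permutation Tests.** Under the null hypothesis the cases are a uniformly random $M$-subset of $X$. The test at level $\alpha$ draws $T$ independent random relabelings. Its *critical value* is the $\lfloor\alpha(T+1)\rfloor$-th largest of their statistics, and it rejects if the statistic of the data is strictly larger. We assume $1/\alpha\le T+1\le n^{O(1)}$.

**Conventions.** We use the real RAM with constant-degree algebraic operations. The family, $\alpha$, and a small $\delta>0$ are fixed, and $n$ is large. Constants may depend on all three, except that those in an exponent $O(\delta)$ depend only on $d$ and $\nu$. *With high probability* (w.h.p.) means with failure probability below any prescribed inverse polynomial in $n$. Throughout,

$$\beta=n^{\delta},\qquad \sigma=n^{-5\delta},\qquad \theta=1-1/d+\delta,\qquad L=\lceil C_0\ln n\rceil,$$

where $C_0$ is a sufficiently large constant.

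### 2.2 Tools from Range Searching

**(T1) Listing traces** [4; 2, Proposition 2]. A $\nu$-parameter family has $O(s^\nu)$ traces on $s\ge1$ points. A list of $O(s^\nu)$ ranges realizing them all can be computed in $O(s^\nu)$ time.

**(T2) Range sums** [2, Section 4.2]. After $O(s^{\nu+\delta})$ expected preprocessing time on $s$ weighted points, the weight in any range can be found in $O(\log s)$ time. Splitting $N$ points into groups of size $s$, where $s\le N\le n$, we can thus evaluate $O(s^\nu)$ ranges in expected time $n^{O(\delta)}Ns^{\nu-1}$.

**(T3) Shallow cuttings** [19, 6]. Consider $n$ points in $\mathbb{R}^3$, the open lower halfspaces, and $1\le j\le n$. In $O(n\log n)$ time one can compute $O(n/j)$ cells of constant complexity in the parameter space, each with a list of $O(j)$ points. Every trace of size at most $j$ is realized in some cell, and every trace realized in a cell lies within its list. The same holds for upper halfspaces. Degenerate inputs are handled by symbolic perturbation.

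**(T4) Partitions** [20, Theorems 1.1 and 1.3]. A range *crosses* a set if it contains some but not all of it. For any constant $r>1$, a finite $P\subset\mathbb{R}^d$ can be partitioned in $O(|P|)$ expected time into $O_r(1)$ single points and $d$ groups of $O_r(1)$ classes. There are numbers $r_i\ge r$ such that each class of group $i$ has at most $|P|/r_i$ points, and each range crosses at most $Cr_i^{1-1/d}$ classes of group $i$. The constant $C$ does not depend on $r$.

LEMMA 2.1. *For $Y\subset X$ one can build, in expected time $O(|Y|\log n)$, a tree of subsets of $Y$ with bounded degree and depth $O(\log n)$. Its root is $Y$, its leaves are single points, and the children of each node partition that node. For every range $A$, every node $v$, and every collection of disjoint nodes $u\subset v$ crossed by $A$,*

$$\sum_u|u|^\theta\le|v|^\theta.\tag{2}$$

PROOF. Apply (T4) recursively, with $r\ge2$ so large that $dCr^{-\delta}\le1$. The crossed children of $v$ satisfy

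$$\sum|u|^\theta\le\sum_iCr_i^{1-1/d}(|v|/r_i)^\theta\le|v|^\theta.$$

Ancestors of crossed nodes are crossed, so (2) follows by induction. $\square$

## 3. SENTINEL SCAN ALGORITHMS

A rough calculation shows why the plane is special. Divide the points into $r$ equal classes so that each range crosses about $\sqrt r$ of them. If no class is significant, each has excess about $\sqrt{n/r}$ at most. The classes along a boundary then contribute about $\sqrt n$ in total, at every scale $r$. This is exactly the noise level, and a coarse scan inside each class pushes the error below it.

In higher dimensions the scans inside the classes must be finer. We cannot afford all of them, so we sample the classes.

The first two procedures only need $y$ and $w$ to be additive, with $w(x)>0$ and

$$|y(x)|\le w(x),\qquad w(V)\le2p|V|+|y(V)|\quad\text{for all }x\text{ and }V.\tag{3}$$

This holds for the functions of Section 2.1. It also holds for $y(x)=\pm1$, $w(x)=1$, and $p=1/2$, which we use in Section 5.

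### 3.1 Choosing the Windows

**Probing a Node.** A probe of $v$ at scale $\mu$ looks for two ranges that differ on $v$ by weight about $\mu$, but whose excesses are far apart. The sets $v\cap(A\setminus A^-)$ and $v\cap(A^-\setminus A)$, for all pairs recorded below, are its windows.

**Algorithm 3.1** $\mathsf{Probe}(v,\mu)$

1. Put each $x\in v$ in a *fine net* independently with probability $1-\exp(-L\beta w(x)/\mu)$. List ranges $\mathcal N$ realizing all traces on this net.
2. Repeat $L$ times. Put each $x\in v$ in a new *coarse net* independently with probability $1-\exp(-w(x)/\mu)$. For each $A\in\mathcal N$, record the pair $(A,A^-)$, where $A^-$ is the first member of $\mathcal N$ with the same trace as $A$ on the coarse net.
3. Take the recorded pair maximizing $|y(v\cap A)-y(v\cap A^-)|$. Return whichever of its two windows has larger $z$.

To group the ranges in step 2, give the points of the coarse net random integer weights from a large polynomial range, and compare range sums. W.h.p. different traces have different sums. By (T1) and (T2), a probe whose fine net has $f$ points takes expected time $n^{O(\delta)}|v|(1+f)^{\nu-1}$.

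**Sampling the Nodes.** The nodes of the tree also count as windows. In later rounds we probe smaller nodes at finer scales, and we probe a smaller fraction of them.

**Algorithm 3.2** $\mathsf{Sentinel}(Y,k)$, for $N=|Y|$ and $1\le k\le n^2$

1. Build the tree of Lemma 2.1, and compute $z(v)$ for every node.
2. For $t=0,1,\dots$, as long as $\mu_t=k\beta^{-2t}\ge1$:
   - Put $s_t=N\beta^{-t/\theta}$. Call $v$ *eligible* if $|v|\le s_t$ and $w(v)\le4ps_t+\mu_t$.
   - For each eligible $v$, run $\mathsf{Probe}(v,\mu_t)$ independently with probability $\min\{1,L\beta^{1-t}\}$.
3. Return the node or probe output $W$ with largest $z(W)$.

### 3.2 The Full Scan

A *chart* is a set $Y\subset X$ with a $\nu$-parameter family whose ranges meet $X$ only inside $Y$. In setting (G) we use two charts, both with $Y=X$: one for $\mathcal A$ and one for its complements. In setting (H) we use the cells and lists of (T3), for lower and upper halfspaces and $j=1,2,4,\dots$

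In both settings $\sum|Y|=O(n\log n)$. If $\Phi>0$, let $V$ be the smaller of an optimal trace and its complement. Then

$$\lambda(V)=\Phi,\quad |V|\le n/2,\quad\text{and $V$ is a trace in a chart with }|V|\ge n^{-\delta}|Y|.\tag{4}$$

For (H), take $|V|\le j<2|V|$ to see this.

**Algorithm 3.3** $\mathsf{Scan}(X)$

1. For each chart $Y$, put each $x\in Y$ in a net independently with probability
$$1-\exp\left(-\frac L\sigma\Big(\frac1{|Y|}+\frac{m(x)}{c(Y)}\Big)\right),$$
reading $0/0$ as $0$. List ranges of the chart realizing all traces on the net, and score each on all of $Y$.
2. Let $\hat A$ be the best listed range, complemented if necessary. In setting (G), consider only ranges holding between $(\rho-\sigma)n$ and $(1-\rho+\sigma)n$ points. If there is none, let $\hat A=\emptyset$.
3. For each chart, run $\mathsf{Sentinel}(Y,\max\{1,8\sigma p|Y|\})$ with that chart's family. Let $\hat W$ be the output with largest $z$.
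4. Return $\hat A$ and $\hat W$.

Step 1 is the net of [17], drawn from both the baseline and the cases. Its expected size is at most $2L/\sigma=n^{O(\delta)}$ per chart.

**Runtime.** Define

$$\xi=\frac{(\nu-1)(d-2)}{2(d-1)}-\frac12.$$

Thus $\xi<0$ in the plane, and $\xi=(d-3)/2$ for halfspaces.

LEMMA 3.1. *The expected runtime of $\mathsf{Sentinel}(Y,k)$, and its expected number of windows, are at most*

$$n^{O(\delta)}N\left(1+(pN/k)^{\nu-1}(1+k^\xi)\right).$$

*The expected runtime of $\mathsf{Scan}$ is $n^{1+O(\delta)}(1+M^\xi)$.*

PROOF. Put $R_t=ps_t/\mu_t=(pN/k)\beta^{t(2-1/\theta)}$. The size $f$ of the fine net of an eligible node is a sum of independent indicators, with mean at most $L\beta(1+4R_t)$. Hence $\mathbb E(1+f)^{\nu-1}\le n^{O(\delta)}(1+R_t^{\nu-1})$.

The node sizes sum to $O(N\log n)$, so round $t$ costs $n^{O(\delta)}N\beta^{-t}(1+R_t^{\nu-1})$. Now $2-1/\theta=\frac{d-2}{d-1}+O(\delta)$, and so

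$$\beta^{-t}R_t^{\nu-1}\le n^{O(\delta)}(pN/k)^{\nu-1}\beta^{2t\xi}.$$

There are at most $1+1/\delta$ rounds, and $1\le\beta^{2t}\le k$ in each. This bounds the time. A probe has $O(L(1+f)^\nu)$ windows and $f\le|v|$, so it bounds the windows too.

In $\mathsf{Scan}$ we have $pN/k\le1/\sigma$ and $k=O(M)$. Summing over the charts finishes the proof. $\square$

Table 1: Runtimes for $M=\Theta(n)$, omitting factors $n^{O(\delta)}$. The earlier bounds are for approximate maximization at $\varepsilon=n^{-1/2}$. The new bounds are for guarantee (1).

| Ranges | Setting | Earlier | $\mathsf{Scan}$ |
|---|---|---|---|
| disks; halfspaces in $\mathbb{R}^3$ | (H) | $n^{3/2}$ [16] | $n$ |
| planar conics | (G) | $n^{5/2}$ [16] | $n$ |
| any planar $\nu$-parameter family | (G) | $n^{\nu/2+1}$ [15] | $n$ |
| balls in $\mathbb{R}^3$ | (G) | $n^2$ [16] | $n^{5/4}$ |
| halfspaces in $\mathbb{R}^d$, $d\ge4$ | (G) | $n^{d/2}$ [16] | $n^{(d-1)/2}$ |

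## 4. WHY SENTINELS WORK

The analysis has four steps. We first describe what one probe certifies. We then show that the sampled probes together control every pair of nearby ranges. Next we pass from counts to log-likelihood ratios. Finally we prove (1) and derive the test.

### 4.1 Coverage Properties of a Probe

A *piece* is a triple $(v,A,A')$ of a node and two ranges. Its *value* is $y(v\cap A)-y(v\cap A')$, and its *mass* is $w(v\cap(A\triangle A'))$. By (3), the absolute value of a piece is at most its mass.

LEMMA 4.1. *Let $\mathsf{Probe}(v,\mu)$ return $W_v$. W.h.p. both of the following hold.*

*(a) For every range $A$ there is $\pi A\in\mathcal N$ such that $(v,A,\pi A)$ has mass at most $\mu/\beta$.*

*(b) If $A,A'\in\mathcal N$ and $(v,A,A')$ has mass at most $3\mu$, then its absolute value is at most $4z(W_v)\sqrt{L\mu}$.*

PROOF. A set of weight $\ell$ avoids the fine net with probability $\exp(-L\beta\ell/\mu)$, and avoids a given coarse net with probability $\exp(-\ell/\mu)$. There are $O(n^{2\nu})$ sets of the form $v\cap(A\triangle A')$. By a union bound, w.h.p.:

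- each of weight above $\mu/\beta$ meets the fine net;
- each of weight above $L\mu$ meets all $L$ coarse nets;
- each of weight at most $3\mu$ avoids at least one coarse net.

The first event gives (a). By the second, every recorded pair has mass at most $L\mu$. The pair chosen in step 3, and hence every recorded pair, then has absolute value at most $2z(W_v)\sqrt{L\mu}$. By the third, the ranges in (b) are recorded with a common $A^-$. The triangle inequality gives (b). $\square$

### 4.2 Stability of Counts

For the analysis, imagine that every eligible node is probed in advance in every round, and that the algorithm then chooses which results to read. Given $\tau\ge1$, call an eligible node *hot in round $t$* if its probe returns a window with $z>\tau$.

LEMMA 4.2. *Suppose that all these probes satisfy Lemma 4.1, that every node has $z(v)\le\tau$, and that at most $\beta^{t-1}$ nodes are hot in each round $t$. Then every piece $(Y,A,A')$ of mass at most $k$ has absolute value at most $\tau\sqrt k\log^Bn$, for a constant $B$ depending on $\delta$.*

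PROOF. First, (3) gives $w(v)\le2p|v|+\tau\sqrt{w(v)}\le2p|v|+\tau^2/2+w(v)/2$. Hence every node satisfies

$$w(v)\le4p|v|+\tau^2.\tag{5}$$

We maintain a list of pieces, starting with the given one. We either replace a piece by others with the same total value, or discard it and pay its absolute value. Let $K_t=(C_1\log n)^t$ for a large constant $C_1$. At the start of round $t$ the list satisfies:

- **(I1)** it has at most $K_t\beta^t$ pieces;
- **(I2)** their total mass is at most $K_tk\beta^{-t}$;
- **(I3)** their nodes, counted with multiplicity, have $\sum|v|^\theta\le K_tN^\theta$;
- **(I4)** each point lies in the nodes of at most $2^t$ pieces.

These hold for $t=0$. While $\mu_t\ge\tau^2$, we perform three steps. Since $\tau\ge1$, each such $t$ is a round of the algorithm.

*Step 1: split.* Call a piece *crossed* if one of its ranges crosses its node. While some crossed piece $(u,A,A')$ has $|u|>s_t$ or mass above $\mu_t$, replace it by the pieces $(u',A,A')$ for the children $u'$ of $u$. This preserves total value, total mass, and (I4). It terminates because leaves are never crossed.

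Fix a piece $(v,A,A')$ from the start of the round, and a depth in the tree. Consider the pieces descended from it that are split at that depth. Their nodes are disjoint. By (2), applied to $A$ and to $A'$, at most $2(|v|/s_t)^\theta$ of them have $|u|>s_t$. The number with mass above $\mu_t$ is at most the mass of $(v,A,A')$ divided by $\mu_t$.

Since $s_t^\theta=N^\theta\beta^{-t}$, summing with (I2) and (I3) gives at most $3K_t\beta^t$ splits per depth. The degree is bounded, so the list now has

$$P=O(K_t\beta^t\log n)$$

pieces. By (2) again, the crossed ones have $\sum|u|^\theta\le2K_tN^\theta$.

*Step 2: discard uncrossed pieces.* Such a piece has value zero, or else it has value $\pm y(u)$ and mass $w(u)$. Its absolute value is therefore at most $\tau$ times the square root of its mass. By Cauchy–Schwarz we pay at most

$$\tau\sqrt{P\cdot K_tk\beta^{-t}}=O\big(K_t\tau\sqrt{k\log n}\big).$$

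*Step 3: refine.* Each remaining piece $(u,A,A')$ has $|u|\le s_t$ and mass at most $\mu_t$. By (5) and $\tau^2\le\mu_t$, its node is eligible.

If $u$ is hot, keep the piece unchanged. By (I4) there are at most $2^t\beta^{t-1}$ such pieces, so their total mass is at most $2^tk\beta^{-t-1}$.

If $u$ is not hot, use Lemma 4.1(a) to replace the piece by

$$(u,A,\pi A),\qquad(u,\pi A,\pi A'),\qquad(u,\pi A',A').$$

The middle piece has mass at most $3\mu_t$, and we discard it. By Lemma 4.1(b), all middle pieces together cost at most

$$4P\tau\sqrt{L\mu_t}=O\big(K_t\tau\sqrt k\log^{3/2}n\big).$$

We keep the two outer pieces. Their total mass is at most $2P\mu_t/\beta=O(K_tk\beta^{-t-1}\log n)$.

This proves (I2) for $t+1$. Each crossed piece leaves at most two pieces on the same node, which gives (I1), (I3), and (I4).

At the first $t$ with $\mu_t<\tau^2$ we discard everything. By (I2) this costs at most $K_tk\beta^{-t}=K_t\sqrt{k\mu_t}<K_t\tau\sqrt k$. Since $k\le n^2$, this happens by $t=1+1/\delta$. Adding the payments proves the lemma. $\square$

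THEOREM 4.1. *Let $y$ and $w$ satisfy (3), and let $\mathsf{Sentinel}(Y,k)$ return $W$. W.h.p., all ranges $A,A'$ with $w(Y\cap(A\triangle A'))\le k$ satisfy*

$$|y(Y\cap A)-y(Y\cap A')|\le\max\{1,z(W)\}\,\sqrt k\,\log^Bn.$$

PROOF. Fix the tree and the results of all probes, which w.h.p. satisfy Lemma 4.1. Put $\tau=\max\{1,z(W)\}$. Every node has $z(v)\le\tau$.

In round $t$, order the eligible nodes by decreasing probe score. If there are at least $\lceil\beta^{t-1}\rceil$ of them, the algorithm reads one of the first $\lceil\beta^{t-1}\rceil$ except with probability $\exp(-L)$. That node is not hot, and neither is any later one. So in either case at most $\lceil\beta^{t-1}\rceil-1\le\beta^{t-1}$ nodes are hot. Lemma 4.2 now applies. $\square$

### 4.3 Stability of the Score

LEMMA 4.3. *Every $V\subset X$ has $\lambda(V)\ge z(V)^2/2$. If $0<|V|\le n/2$, then also:*

*(a) $\lambda(V)=O(z(V)^2\log n)$.*

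*(b) If $|e(V')-e(V)|\le\eta e(V)$ and $|y(V')-y(V)|\le\eta|y(V)|$, with $0<\eta\le1/4$, then $\lambda(V')\ge(1-O(\eta\log\frac1\eta))\lambda(V)$.*

PROOF. Both scores vanish on $\emptyset$ and $X$. For other $V$, drop the argument $V$ and write

$$\lambda=e\,g\Big(\frac ye\Big)+(M-e)\,g\Big(\frac{-y}{M-e}\Big),\qquad g(r)=(1+r)\ln(1+r)-r\quad(r\ge-1).\tag{6}$$

Taylor's formula gives $g(r)=r^2G(r)$, with $G(r)=\int_0^1\frac{1-s}{1+sr}\,ds$. Since $1-s\le1+sr\le2+r$, we have $\frac1{2(2+r)}\le G(r)\le1$. As $w=e(2+y/e)$, the first term of (6) is at least $z^2/2$. The second is nonnegative.

(a) The second term is at most $2y^2/M\le4z^2$. If $c\le3e$, the first is at most $y^2/e\le4z^2$. If $c>3e$, then $z^2\ge c/3$, and the first term is at most $c\ln(c/e)\le c\ln n$.

(b) In passing to $V'$, each coefficient in (6) is multiplied by at least $1-\eta$, and each argument of $g$ by at least $\zeta=1-2\eta$. The function $g$ is convex with minimum at 0. So it suffices to show $G(\zeta r)\ge(1-O(\eta\log\frac1\eta))G(r)$. For $r\ge0$ this holds because $G$ is decreasing. For $-1\le r<0$ we have $G(r)\ge1/2$ and

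$$G(r)-G(\zeta r)=\int_0^1\frac{(1-s)s|r|(1-\zeta)}{(1+sr)(1+s\zeta r)}\,ds\le2\eta\int_0^1\frac{ds}{1-s\zeta}=O\Big(\eta\log\frac1\eta\Big).\quad\square$$

### 4.4 Combined Bounds and Power

THEOREM 4.2. *In setting (H) or (G), and for every labeled set $X$, the output of $\mathsf{Scan}$ satisfies, w.h.p.,*

$$\Phi\le\max\left\{(1+n^{-\delta})\lambda(\hat A),\ n^{-\delta}(1+\lambda(\hat W))\right\}.$$

*The expected runtime is $n^{1+O(\delta)}(1+M^\xi)$. It is $n^{1+O(\delta)}$ in setting (H), and for every planar family in setting (G).*

PROOF. The runtime is Lemma 3.1. Suppose $\Phi>n^{-\delta}(1+\lambda(\hat W))$, and take $V$ and $Y$ as in (4). Put $z=z(V)$ and $\tau=\max\{1,z(\hat W)\}$. By Lemma 4.3,

$$\tau^2\le2(1+\lambda(\hat W))<2n^\delta\Phi=O(n^\delta z^2\log n).\tag{7}$$

As in Lemma 4.1, w.h.p. the net of this chart meets every symmetric difference of two ranges that has more than $\sigma|Y|$ points or more than $\sigma c(Y)$ cases. So some listed range has a trace $V'$ with

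$$|V\triangle V'|\le\sigma|Y|,\qquad w(V\triangle V')\le\sigma w(Y)\le\sigma(4p|Y|+\tau^2).$$

The last inequality is (5) at the root. This range meets the size condition in step 2, and $|e(V')-e(V)|\le n^{-4\delta}e(V)$. It remains to bound $\Delta=|y(V')-y(V)|$.

*Case 1: $\tau^2\le4p|Y|$.* Then $w(V\triangle V')\le k_0:=8\sigma p|Y|$. We get $\Delta\le\tau\sqrt{k_0}\log^Bn$, from Theorem 4.1 if $k_0\ge1$, and from $\Delta\le k_0$ otherwise. Also $|y(V)|=z\sqrt{w(V)}\ge z\sqrt{n^{-\delta}p|Y|}$. By (7),

$$\frac{\Delta}{|y(V)|}\le\frac\tau z\sqrt{8\sigma n^\delta}\,\log^Bn=O(n^{-3\delta/2}\log^{B+1}n).$$

*Case 2: $\tau^2>4p|Y|$.* Then $\Delta\le2\sigma\tau^2$. Since $|y(V)|\le w(V)$, we have $|y(V)|\ge z^2$. By (7), $\Delta/|y(V)|=O(n^{-4\delta}\log n)$.

In both cases Lemma 4.3(b) applies with $\eta=O(n^{-3\delta/2}\log^{B+1}n)$. For large $n$ it gives $\lambda(\hat A)\ge\lambda(V')\ge\Phi/(1+n^{-\delta})$. $\square$

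Define a statistic $\Psi$ by running $\mathsf{Scan}$, and setting $\Psi=\infty$ if $\lambda(\hat W)>\log^2n$ and $\Psi=\lambda(\hat A)$ otherwise. The *sentinel test* is the permutation test based on $\Psi$, with fresh randomness in each run.

We compare it with the exhaustive scan on the same $T$ relabelings. Let $\kappa$ be the critical value of that scan. In setting (G), we compute $\kappa$ with $\rho-\sigma=(1-o(1))\rho$ in place of $\rho$.

THEOREM 4.3. *The sentinel test uses $T+1$ calls to $\mathsf{Scan}$, and under the null hypothesis it rejects with probability at most $\alpha$. For every labeled set $X$, w.h.p.,*

$$\Phi\ge\kappa+n^{-\delta/2}\quad\Longrightarrow\quad\text{the sentinel test rejects.}$$

PROOF. Under the null hypothesis the $T+1$ values of $\Psi$ are exchangeable, which gives the level.

For a fixed $V$ and a random relabeling, Hoeffding's relative entropy bound for sampling without replacement [11, Theorems 1 and 4] gives $\Pr[\lambda(V)\ge s]\le2\exp(-s)$. The charts and trees do not depend on the labels. Given them, there are only $n^{O(1)}$ nodes, traces, and sets of the form $v\cap(A\setminus A')$. So w.h.p. all these sets have score $O(\log n)$ in all $T$ relabelings. Then $\kappa=O(\log n)$, no relabeling has $\Psi=\infty$, and the critical value of the sentinel test is at most $\kappa$.

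If the data has $\Psi=\infty$, the test rejects. Otherwise $\Phi\ge n^{-\delta/2}>n^{-\delta}(1+\lambda(\hat W))$. Theorem 4.2 then gives

$$\Psi\ge\frac{\kappa+n^{-\delta/2}}{1+n^{-\delta}}>\kappa.\quad\square$$

The implication holds for each data set separately. It therefore compares the power of the two tests under every alternative, with no model for how the anomaly arose.

## 5. HOW MANY REGIONS ARE NEEDED

We now let the sample size be a choice, as it is in [17]. We draw $n$ independent pairs $(x,y)$, where $y=\pm1$ and $x$ has an arbitrary distribution on $\mathbb{R}^d$ without atoms. Under the null hypothesis $y$ is a fair coin independent of $x$. A distribution has an *$\varepsilon$-anomaly* if $|\mathbb E[y\,\mathbf 1_A(x)]|\ge\varepsilon$ for some $A\in\mathcal A$. For example, a fair coin $y$ may decide whether $x$ is drawn from the cases or from the baseline. There is no restriction on range size in this section.

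Here $w(V)=|V|$, so $z(V)=|y(V)|/\sqrt{|V|}$. A *window test* chooses a list of $Q\ge1$ arbitrary subsets of the sample, using only the locations and its own randomness. It rejects if one of them has

$$z>z_\alpha=\sqrt{2\ln(2Q/\alpha)}.$$

By Hoeffding's inequality and a union bound, it has level at most $\alpha$.

### 5.1 Trading Regions for Samples

THEOREM 5.1. *Let $\mathcal A$ be a $\nu$-parameter family in $\mathbb{R}^d$, and let $n\ge\varepsilon^{-2}\log^{2B+3}n$. There is a window test that rejects every $\varepsilon$-anomaly w.h.p. Its expected number of windows is at most*

$$n^{O(\delta)}\left(n+\varepsilon^{-\nu}(\varepsilon n)^{-(\nu-1)/(d-1)}\right),\tag{8}$$

*and a rejecting window is found w.h.p. within the same expected time. For a suitable $n$ this time is $\varepsilon^{-\chi-O(\delta)}$, where*

$$\chi=\max\Big\{2,\ \frac{d\nu-1}{d+\nu-2}\Big\}\le d.$$

PROOF. Put $k=(\varepsilon n)^2/(4\log^{2B+2}n)$, so that $n\le k\le n^2$. Use the windows of $\mathsf{Sentinel}(X,k)$, together with the trace of one fixed range $A_0$. Since $w$ is constant, this list does not depend on the labels. Let $W$ be the output, and put $\tau=\max\{1,z(W),z(A_0\cap X)\}$.

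Every pair of ranges differs by weight at most $n\le k$. By Theorem 4.1, w.h.p. every range $A$ has

$$|y(A\cap X)|\le\tau\sqrt n+\tau\sqrt k\log^Bn\le\tau\varepsilon n/\log n.$$

By Hoeffding's inequality, the anomalous range has $|y(A\cap X)|\ge\varepsilon n/2$ w.h.p. Hence $\tau\ge\frac12\log n$. This exceeds $z_\alpha$, because $Q=n^{O(1)}$.

Substituting $k$ in Lemma 3.1 gives (8). Its two terms are equal at $n=\varepsilon^{-(d\nu-1)/(d+\nu-2)}$, so we take $n=\varepsilon^{-\chi}\operatorname{polylog}(1/\varepsilon)$. Finally, $d(d+\nu-2)-(d\nu-1)=(d-1)^2$, which gives $\chi\le d$. $\square$

For halfspaces, (8) is $n^{O(\delta)}(n+\varepsilon^{-(d+1)}/n)$, and $\chi=(d+1)/2$ when $d\ge3$.

### 5.2 A Matching Lower Bound

We hide the anomaly in one of many thin slabs, with an oscillating profile that makes the slabs nearly orthogonal. Let $\varepsilon\to0$, and put

$$\Lambda=\ln(1/\varepsilon),\qquad H=\varepsilon^{-(d+1)},\qquad R=\big\lfloor1/(2^dd\,\varepsilon\Lambda^3)\big\rfloor.$$

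The location $x=(x',h)$ is uniform on $[0,1]^{d-1}\times[0,dR]$. For $0\le j<2^d$, let $\psi$ equal $+1$ or $-1$ on $[j2^{-d},(j+1)2^{-d})$, according as $j$ has an even or odd number of binary ones. Let $\psi=0$ elsewhere.

For each of the $R^d$ indices $S=(a,b)\in\{0,\dots,R-1\}^{d-1}\times\{0,\dots,R-1\}$, define

$$f_S(x)=\psi(h-a\cdot x'-b).$$

*Model $S$* has $\mathbb E[y\mid x]=\Lambda^{-3}f_S(x)$. The halfspace $A=\{h<a\cdot x'+b+2^{-d}\}$ has $\mathbb E[y\mathbf 1_A]=\Lambda^{-3}2^{-d}/(dR)\ge\varepsilon$. So every model has an $\varepsilon$-anomaly.

LEMMA 5.1. *For all real coefficients $\gamma_S$, we have $\mathbb E\big(\sum_S\gamma_Sf_S\big)^2=O\big(R^{-1}\sum_S\gamma_S^2\big)$.*

PROOF. The Fourier transform $\hat\psi(\omega)$ is that of $\mathbf 1_{[0,2^{-d})}$ times $\prod_{j=1}^d(1-\exp(-2\pi i\omega2^{-j}))$. Hence $|\hat\psi(\omega)|=O(\min\{|\omega|^d,|\omega|^{-1}\})$. Put $C_a(\omega)=\sum_b\gamma_{a,b}\exp(-2\pi i\omega b)$. By Plancherel's theorem in $h$, the expectation equals

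$$\frac1{dR}\int_{\mathbb R}|\hat\psi(\omega)|^2\int_{[0,1]^{d-1}}\Big|\sum_aC_a(\omega)\exp(-2\pi i\omega\,a\cdot x')\Big|^2dx'\,d\omega.$$

Rescale $x'$ by $\omega$, and cover the resulting cube with unit cubes. By Parseval's identity, the inner integral is at most $(\lceil|\omega|\rceil/|\omega|)^{d-1}\sum_a|C_a(\omega)|^2$. Next,

$$|\hat\psi(\omega)|^2(\lceil|\omega|\rceil/|\omega|)^{d-1}=O(1/(1+\omega^2)).$$

The integral of $|C_a|^2$ over any unit interval is $\sum_b\gamma_{a,b}^2$. Summing over unit intervals proves the lemma. $\square$

The windows may depend on the sampled locations, so we transfer this bound to the sample.

LEMMA 5.2. *Let $n\le H$. With probability $1-o(1)$ over the locations $x_1,\dots,x_n$, every convex combination $F$ of the functions $\pm f_S$ satisfies*

$$\sum_iF(x_i)^2=O(n\,\mathbb EF^2+\Lambda^3).$$

PROOF. Let $r$ range over the $O(\Lambda)$ powers of two in $[1/H,1]$. Let $\mathcal G_r$ be the set of averages of $\ell=\lceil C_2\Lambda/r^2\rceil$ functions $\pm f_S$, for a large constant $C_2$. Then $|\mathcal G_r|\le(2R^d)^\ell=\exp(O(\Lambda^2/r^2))$. By Chernoff's bound, with probability $1-o(1)$, every $r$ and every $\tilde F\in\mathcal G_r$ satisfy

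$$\#\{i:|\tilde F(x_i)|\ge3r/4\}\le2n\Pr[|\tilde F|\ge3r/4]+O(\Lambda^2/r^2).$$

Assume this event, and fix $F$ and $r$. Form $\tilde F\in\mathcal G_r$ by $\ell$ independent draws from the convex combination defining $F$. At each point, $|\tilde F-F|>r/4$ has probability at most $H^{-3}$. So some $\tilde F$ is within $r/4$ of $F$ at every $x_i$, and also outside a set of probability $1/H$. It follows that

$$\#\{i:|F(x_i)|\ge r\}\le2n\Pr[|F|\ge r/2]+O(\Lambda^2/r^2).$$

Multiply by $4r^2$ and sum over $r$, using $\sum_rr^2\Pr[|F|\ge r/2]=O(\mathbb EF^2)$. The points with $|F(x_i)|<2/H$ contribute $O(1)$. $\square$

THEOREM 5.2. *Fix $d\ge2$ and $\alpha$, and let $\varepsilon\to0$. Suppose that, for the location distribution above, a window test on $n$ samples has*

$$n\cdot\mathbb EQ\le\varepsilon^{-(d+1)}/\ln^{3d+4}(1/\varepsilon).$$

*Then its power against some halfspace $\varepsilon$-anomaly is at most $\alpha+o(1)$.*

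PROOF. Since $Q\ge1$, we have $n\le H$. Assume the event of Lemma 5.2. For a nonempty window $W$, put $b_S=\sum_{x\in W}f_S(x)/\sqrt{|W|}$ and $J_W=\{S:|b_S|>\Lambda^2\}$. If $J_W$ is nonempty, let $F$ be the average of $\operatorname{sign}(b_S)f_S$ over $S\in J_W$. Cauchy–Schwarz and the two lemmas give

$$\Lambda^4<\frac1{|W|}\Big(\sum_{x\in W}F(x)\Big)^2\le\sum_iF(x_i)^2=O\Big(\frac n{R|J_W|}+\Lambda^3\Big).$$

Hence $|J_W|\le n/R$ for small $\varepsilon$.

Choose the model $S$ uniformly at random. It is independent of the locations and of the windows. So it lies in some $J_W$ with probability at most $n\,\mathbb EQ/R^{d+1}+o(1)=o(1)$. By Markov's inequality, we also have $Q\le H$, and thus $z_\alpha=O(\sqrt\Lambda)$, with probability $1-o(1)$.

Condition on a model, locations, and windows for which $Q\le H$ and $S$ lies in no $J_W$. The labels are independent, and every window has $|\mathbb Ey(W)|/\sqrt{|W|}\le1/\Lambda$. By Hoeffding's inequality, the test rejects with probability at most

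$$2Q\exp\big(-(z_\alpha-1/\Lambda)^2/2\big)\le\alpha\exp(z_\alpha/\Lambda)=\alpha+o(1).$$

The average power over all models is therefore at most $\alpha+o(1)$, and so is the power against at least one of them. $\square$

For halfspaces with $d\ge3$, Theorem 5.1 thus has the optimal exponent at every admissible sample size up to about $\varepsilon^{-(d+1)/2}$. In particular, every window test with nontrivial power has $n+\mathbb EQ\ge\varepsilon^{-(d+1)/2+o(1)}$.

## 6. CONCLUSIONS

In the plane, a scan test can be run in almost linear time, with an exponent that does not grow with the complexity of the shape. A very small net is enough unless a window is significant, and the windows tell us which case holds for the data at hand. For halfspaces in higher dimensions, samples and regions can be exchanged, and their product must be about $\varepsilon^{-(d+1)}$.

These results are asymptotic. The constants in the partition theorems are large, and we report no experiments. When a window fires, we need not learn the best range. The lower bound concerns window tests, and we claim none for arbitrary algorithms. It remains to replace $n^{O(\delta)}$ by a small power of $\log n$, and to determine which planar families besides disks need no minimum range size.
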